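\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Dimension-Free Holonomy Bounds for Bundle-Valued Statistics:\\ Poincar\'e Inequalities for Connections}
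\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Observations in different fibers of a vector bundle must be aligned before they are averaged, and curvature makes every alignment imperfect. Existing bounds on the resulting bias grow with the diameter of the data, and hence with the dimension. We show that the best alignment obeys a Poincar\'e inequality. If the data have density $e^{-V}$ with $\Hess V\ge K>0$, every metric connection of every rank has a global orthonormal frame whose energy is at most $K^{-1}$ times the mean square curvature. The same holds on the sphere $S^d$, $d\ge3$, with $K=d-2$. No smallness is assumed, and the constant is the best one valid in all dimensions. For an arbitrary log-concave law, we bound the holonomy bias by a universal multiple of the Poincar\'e constant times the root mean square curvature. This extends the Kannan--Lov\'asz--Simonovits theorem from functions to connections. As a consequence we find the minimax risk of estimating local transported means from aligned data. It is of order $B\,(n^{-1/2}+\min\{1,\sigma^2\zeta\})$ in every dimension $d\ge2$, where $B$ bounds the observations, $\sigma^2$ the covariance of the base points, and $\zeta$ the root mean square curvature. Alignment along geodesics to the Fr\'echet mean can be worse by a factor $\sqrt d$.
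\end{abstract}

\section{Introduction}

Picture a network of sensors, each reporting an arrow in its own coordinate system. Neighboring sensors know how their axes are related. To pool the reports, we give every sensor a dictionary that translates its coordinates into common ones. If a tour through the network brings the axes back rotated, no set of dictionaries agrees with all the neighbor relations. How good can the best set be?

In geometric language, the arrows form a section of a vector bundle $E\to M$, and the neighbor relations are a connection $\nabla$. The rotation after a tour is the holonomy, and its infinitesimal form is the curvature $\Omega$. Das and Sn\'a\v sel \cite{DS} build the dictionaries by parallel transport along minimizing geodesics to a reference point. They split the error of the transported mean into a sampling term $B/\sqrt n$ and a holonomy term of order $B\zeta_{\op}D^2$, where $\zeta_{\op}$ bounds the operator norm of $\Omega$ and $D$ is the radius of the data. Their sampling term is dimension-free. Their holonomy term is not, since data with unit variance in each of $d$ directions have $D^2\ge d$.

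For functions, the Poincar\'e inequality replaces ``diameter times largest gradient'' by a dimension-free constant times the root mean square gradient. We prove the corresponding statement for connections. When the holonomy group is commutative, this is linear Hodge theory. In general the unknown frame takes values in $O(k)$, the curvature is nonlinear in the connection, and topology can force the frame to be singular.

\paragraph{Contributions.}
\begin{itemize}
\item We prove a noncommutative Brascamp--Lieb inequality for connections, on convex domains and on a class of closed manifolds, with the optimal universal constant (Theorem~\ref{thm:sharp}).
\item We bound the holonomy floor by the Poincar\'e constant times $\|\Omega\|_{L^2}$ for every log-concave measure, independently of dimension and rank. A companion bound holds on Cartan--Hadamard manifolds (Theorem~\ref{thm:lc}).
\item We obtain matching minimax bounds with a curvature-driven error floor, and show that geodesic alignment loses a factor $\sqrt d$ (Theorem~\ref{thm:minimax}).
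\end{itemize}

\paragraph{Scope and reading guide.}
The connection and the law of the base points are treated as known. Section~\ref{sec:method} defines the holonomy floor without reference to a particular transport rule. Section~\ref{sec:main} states the geometric inequalities and Section~\ref{sec:stat} their statistical consequences. The full proofs are in the appendix.

\section{Related Work}

Uhlenbeck \cite{Uh} controls a connection by its curvature on a ball, when the curvature is small in a scale-invariant norm. Petrache and Rivi\`ere \cite{PR} construct global gauges without smallness in dimension four, and Chatterjee \cite{Ch} proves a nonlinear Poincar\'e inequality for lattice gauge fields. The constants in these results depend on the dimension. Dimension-free bounds are known for functions and for scalar differential forms \cite{BL,BE,LP}. To our knowledge they are new for noncommutative connections. The Kannan--Lov\'asz--Simonovits (KLS) conjecture for functions was proved in 2026; see \cite{BKL,BK}. We use it only to replace the Poincar\'e constant by the covariance.

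The error of the best alignment is called frustration in the synchronization literature \cite{BSS,LLPP}, where it is compared with eigenvalues of the connection Laplacian. We compare it with curvature.

Several ingredients of our proofs are borrowed. Averaging over the projected coordinate fields of an embedding goes back to Lawson and Simons \cite{LS}, and appears for Yang--Mills fields in \cite{BoL}. The associated stochastic flows and their topological consequences are studied by Elworthy and Rosenberg \cite{ER}. For the Gaussian measure alone, the upper bound in Theorem~\ref{thm:sharp} can also be obtained from the Maurey--Pisier rotation \cite{Pis}. The continuity method in Theorem~\ref{thm:lc} follows the pattern of \cite{Uh}, and rounding by polar decomposition is used in \cite{BSS}. A Bochner argument producing a spectral gap for line bundles with bounded curvature is in \cite{ELMP}. A matrix Kato inequality close to \eqref{eq:kato} below is used for the scalar KLS problem in \cite{MM}.

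\section{Method}\label{sec:method}

\subsection{Geometric preliminaries}

Let $M$ be a connected Riemannian manifold of dimension $d$, with a probability measure $\mu=e^{-V}\mathrm{vol}$. Put $\Ric_V=\Ric+\Hess V$. Let $E\to M$ be a real vector bundle of rank $k$, with a bundle metric and a smooth metric connection $\nabla$ of curvature $\Omega$.

We write $|\cdot|$ for the Hilbert--Schmidt norm in all indices. Thus $|\Omega|^2=\sum_{i,j}|\Omega_{ij}|^2$, where $\Omega_{ij}=\Omega(e_i,e_j)$ in an orthonormal basis and the sum is over ordered pairs. The $L^2(\mu)$ norm is $\|\cdot\|$, and $\Delta=\nabla^*\nabla$, with the adjoint taken in $L^2(\mu)$. For a symmetric tensor $\K$ and a bundle-valued one-form $Z$, set $\K(Z,Z)=\sum_{i,j}\K_{ij}\ip{Z_i}{Z_j}$. The Poincar\'e constant $C_P$ is the best constant in $\Var_\mu f\le C_P\|df\|^2$. The letters $c,C$ denote positive universal constants.

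\subsection{Alignments and the holonomy floor}

An \emph{alignment} is a measurable field of linear isometries $u(x):\R^k\to E_x$. It turns an observation $s(x)\in E_x$ into the vector $u(x)^*s(x)\in\R^k$. A rule $P_{x\to x_0}$ for transport to a reference fiber $E_{x_0}\cong\R^k$ gives the alignment $u(x)=P_{x\to x_0}^{-1}$. In the frame $u$ the connection form is $u^*\nabla u$, so the \emph{energy} $\|\nabla u\|^2$ measures the disagreement between $u$ and $\nabla$ at infinitesimal distances. At distances corresponding to a diffusion time $\tau$, we use the following quantity.

\begin{definition}[Holonomy floor]
For $\tau>0$, let
\[
b_\tau(u)^2=\inf_S\big\{\|S-u\|^2+\tau\|\nabla S\|^2\big\},\qquad b_\tau=\inf_u b_\tau(u),
\]
where $S$ ranges over the $W^{1,2}_{\rm loc}$ sections of $\Hom(\R^k,E)$.
\end{definition}

The floor increases with $\tau$, and $b_\tau(u)^2\le\tau\|\nabla u\|^2$. To interpret it, suppose that $M$ is complete and $V$ is smooth. Let $X_t$ be the diffusion whose generator is $-\Delta$ on functions. Let $T$ be an independent exponential time with mean $\tau$, and let $P_T:E_{X_T}\to E_{X_0}$ be stochastic parallel transport back along the path. The covariant Feynman--Kac formula \cite{DT} gives
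\begin{equation}\label{eq:FK}
R_\tau s(p):=(1+\tau\Delta)^{-1}s(p)=\E_p\big[P_T\,s(X_T)\big].
\end{equation}
The infimum defining $b_\tau(u)^2$ is attained at $S=R_\tau u$, and equals $\ip{u}{u-R_\tau u}$. By \eqref{eq:FK}, this minimizer satisfies $\|S(x)\|_{\op}\le1$, and for $X_0\sim\mu$,
\begin{equation}\label{eq:hol}
\E\,\big|P_T\,u(X_T)-u(X_0)\big|^2=2\,b_\tau(u)^2 .
\end{equation}
When $u$ comes from a transport rule, the left side is the mean square distance from the identity of the holonomy around the loop $x_0\to X_T\to X_0\to x_0$.

We work under one of three assumptions.

\begin{assumption}[Positive contraction tensor]\label{as:K}
Either $M\subset\R^d$ is open and convex and $V\in C^2(M)$, or $M$ is a closed submanifold of some $\R^N$ and $V$ is smooth. With $\II$ the second fundamental form, the tensor
\[
\K(v,v)=\Ric_V(v,v)-\sum_i|\II(v,e_i)|^2
\]
is positive definite everywhere. In the first case $\K=\Hess V$.
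\end{assumption}

\begin{assumption}[Log-concavity]\label{as:lc}
$M\subset\R^d$ is open and convex, and $V:M\to\R$ is convex.
\end{assumption}

\begin{assumption}[Hadamard case]\label{as:had}
$M$ is a Cartan--Hadamard manifold with sectional curvature bounded below, $V$ is smooth, $\nabla V\in L^2(\mu)$, and $\Ric_V\ge K>0$.
\end{assumption}

\section{Main results}\label{sec:main}

\begin{theorem}[Sharp Poincar\'e inequality for connections]\label{thm:sharp}
Under Assumption~\ref{as:K}, every metric connection with $\|\Omega\|<\infty$ admits an alignment $u\in W^{1,2}_{\rm loc}$ with
\begin{equation}\label{eq:main}
\int\K(\nabla u,\nabla u)\,d\mu\;\le\;\int|\Omega|^2\,d\mu .
\end{equation}
In particular, if $\K\ge K>0$, then $b_\tau\le\sqrt{\tau/K}\,\|\Omega\|$ for all $\tau>0$.

No factor smaller than $1$ can be placed on the right of \eqref{eq:main} in all dimensions, even if one considers only standard Gaussian measures, or only round spheres.
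\end{theorem}

\begin{proof}[Proof sketch]
Move all points of $M$ by the diffusion, driven by one common noise, and transport the fibers along. An exact energy identity shows that curvature creates misalignment at rate at most $2\|\Omega\|^2$, while the contraction of the flow removes it at rate $2\K$. The balance of these rates is \eqref{eq:main}. The tangent bundle of a high-dimensional sphere is asymptotically extremal. See Appendices~\ref{app:sharp} and~\ref{app:opt}.
\end{proof}

Theorem~\ref{thm:sharp} gives no information where $\K$ vanishes, as it does for the uniform measure on a convex body. The next result needs only convexity.

\begin{theorem}[Dimension-free bound on the holonomy floor]\label{thm:lc}
Let $\nabla$ be a metric connection of any rank, and let $\tau>0$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:lc}, $\ \min\{1,b_\tau\}\le C\sqrt{C_P(\tau+C_P)}\;\|\Omega\|$.
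\item[(ii)] Under Assumption~\ref{as:had}, $\ \min\{1,b_\tau\}\le C\sqrt{K^{-1}(\tau+K^{-1})}\;\sup_M|\Omega|$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
A Bochner identity and a matrix interpolation inequality show that $b_\tau$ either obeys the stated bound or is at least $1/2$. Along the flow used for Theorem~\ref{thm:sharp}, the quantity $\|\Omega\|^2$ is a supermartingale. Some realization therefore deforms $\nabla$ to the trivial connection while keeping the curvature small, and by continuity $b_\tau$ cannot cross the gap. In case (ii), radial contraction gives the deformation. See Appendix~\ref{app:lc}.
\end{proof}

The KLS theorem \cite[Theorem 1.1]{BKL} states that $C_P\le C\|\Cov\mu\|_{\op}$ for every log-concave $\mu$. It gives the following form of Theorem~\ref{thm:lc}(i).

\begin{corollary}[KLS for connections]\label{cor:kls}
If $\mu$ is log-concave and $\Cov\mu\le\sigma^2I$, then every metric connection satisfies $\min\{1,b_{\sigma^2}\}\le C\sigma^2\|\Omega\|$.
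\end{corollary}

\section{Holonomy floor and bias--variance decomposition}\label{sec:stat}

An error floor requires some care in the choice of the estimand. With one reference point and one fixed rule, the sample mean estimates the transported mean with risk at most $B/\sqrt n$. So the lower bound in \cite[Theorem 4]{DS} cannot hold for that estimand when $n$ is large. A floor does appear when a single alignment must serve queries at many locations.

Let $M$ be complete and $V$ smooth. An alignment $u$ is fixed in advance, and a query point $p\sim\mu$ is then drawn. The target is the local transported mean
\[
m_s(p)=R_\tau s(p)\in E_p
\]
of an unknown measurable section $s$ with $|s|\le B$. It is the resolvent form of vector diffusion \cite{SW}, and involves no choice of geodesics or frames. Let $\nu_p$ be the law of $X_T$ given $X_0=p$. The data are
\[
Y_i=u(X^{(i)})^*s(X^{(i)}),\qquad X^{(1)},\dots,X^{(n)}\ \text{i.i.d. with law }\nu_p .
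\]

\begin{proposition}[Bias--variance decomposition]\label{prop:bv}
Let $h_u(p)^2=\E_p\|P_Tu(X_T)-u(p)\|_{\op}^2$. Then $\|h_u\|\le\min\{2,\sqrt2\,b_\tau(u)\}$. For each $p$ and $s$, with probability at least $1-\delta$,
\[
|u(p)\bar Y_n-m_s(p)|\le B\sqrt{\frac{8\log(2/\delta)}{n}}+B\,h_u(p).
\]
The root mean square error is at most $Bn^{-1/2}+Bh_u(p)$.
\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:hol}. The bias equals $\E_p[(u(p)-P_Tu(X_T))\,u(X_T)^*s(X_T)]$, so its norm is at most $Bh_u(p)$. Also $\E|\bar Y_n-\E Y_1|^2\le B^2/n$. Since $|Y_i-\E Y_i|\le2B$, Pinelis' inequality \cite{Pin} gives $\mathbb P(|\bar Y_n-\E Y_1|\ge t)\le2e^{-nt^2/(8B^2)}$.
\end{proof}

Since $h_u\le2$, the truncation at $1$ in Theorem~\ref{thm:lc} costs nothing here.

\subsection{Minimax lower bounds}

As in \cite{DS}, a transport-based estimator is a measurable function $\phi$ of $Y_1,\dots,Y_n$. We allow it to depend on $p,u,\mu$ and $\nabla$. Define, with an upper integral if necessary,
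\[
\mathcal R_n(u)^2=\int\inf_\phi\,\sup_{|s|\le B}\E\,|\phi(Y_1,\dots,Y_n)-m_s(p)|^2\,d\mu(p).
\]
Let $\mathcal C(d,\sigma,\zeta)$ be the class of pairs $(\mu,\nabla)$ in which $\mu$ has a smooth positive log-concave density on $\R^d$ with $\Cov\mu\le\sigma^2I$, and $\nabla$ is a metric connection of any rank with $\|\Omega\|\le\zeta$.

\begin{theorem}[Minimax risk of aligned averaging]\label{thm:minimax}
Let $\tau=\sigma^2$, $d\ge2$ and $n\ge1$.
\begin{enumerate}
\item[(i)] Up to universal constant factors,
\[
\sup_{\mathcal C(d,\sigma,\zeta)}\ \inf_u\ \mathcal R_n(u)\;\asymp\;B\Big(\frac1{\sqrt n}+\min\{1,\sigma^2\zeta\}\Big).
\]
The lower bound already holds for $\mu=N(0,\sigma^2I)$ and rank two.
\item[(ii)] Let $\mu=N(0,\sigma^2I)$, and let $u_{\rm geo}$ be given by transport along geodesics to the Fr\'echet mean $0$. There is a connection of rank two with $\sup|\Omega|\le\zeta$ such that, for all $n$,
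\[
\mathcal R_n(u_{\rm geo})\ge cB\min\{1,\sqrt d\,\sigma^2\zeta\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. When $\sigma^2\zeta=d^{-1/2}$, geodesic alignment can have error of order $B$ at every sample size, while the best alignment has error $O(B(n^{-1/2}+d^{-1/2}))$.

\section{Examples}

\paragraph{Spheres.}
On the unit sphere with the uniform measure, $\K=d-2$. So for $d\ge3$, every bundle has an alignment with $\|\nabla u\|^2\le\|\Omega\|^2/(d-2)$, even if it is topologically nontrivial. The blow-up at $d=2$ is necessary. Degree theory extends to $W^{1,2}$ maps on surfaces \cite{BN}, so $TS^2$ has no frame of finite energy. In particular, $\K$ cannot be replaced by $\Ric_V$ in Theorem~\ref{thm:sharp}.

\paragraph{Gaussian space.}
For complex line bundles the best constant in \eqref{eq:main} is $1/4$, because the Gaussian Hodge Laplacian on coexact one-forms has lowest eigenvalue $2$. By Theorem~\ref{thm:sharp}, noncommutativity costs exactly a factor of four.

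\section{Comparison with Related Works}

The table compares the available bounds. The curvature norms in \cite{DS} and here are different, and are related by $|\Omega|\le k\sqrt d\,\zeta_{\op}$. For isotropic log-concave data and bounded rank, Corollary~\ref{cor:kls} therefore gains at least a factor of order $\sqrt d$ over $\zeta_{\op}D^2$. It also needs the curvature to be small only on average.

\begin{center}\small
\begin{tabular}{llll}
\toprule
Result & Objects & Hypothesis on curvature & Constant\\
\midrule
\cite{Uh} & connections & small in $L^{d/2}$ & depends on $d$\\
\cite{DS} & connections & bounded & $D^2$\\
\cite{BL,LP} & functions, scalar forms & (linear problem) & $1/K$\\
\cite{BKL,BK} & functions & (linear problem) & $C\|\Cov\mu\|_{\op}$\\
Theorem~\ref{thm:sharp} & connections & in $L^2(\mu)$ & $1/K$, sharp\\
Corollary~\ref{cor:kls} & connections & in $L^2(\mu)$ & $C\|\Cov\mu\|_{\op}$\\
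\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}

For log-concave data, the worst-case cost of holonomy is the root mean square curvature times the variance in a single direction. With a good alignment, both terms of the bias--variance decomposition are dimension-free.

\paragraph{Limitations and outlook.}
We have not proved the energy bound $\inf_u\|\nabla u\|^2\le C\,C_P\|\Omega\|^2$ for all log-concave measures, which would strengthen Theorem~\ref{thm:lc}(i). Our bounds use Hilbert--Schmidt norms, and in large rank they need not improve on operator-norm bounds. The lower bounds concern estimators that see only the aligned vectors, and not the sample locations. We do not address the cost of computing a good alignment.

\appendix

\paragraph{Appendix Roadmap.}
Appendix~\ref{app:prelim} collects the tools. Appendix~\ref{app:sharp} proves \eqref{eq:main}, and Appendix~\ref{app:opt} shows that its constant is optimal. Appendices~\ref{app:lc} and~\ref{app:minimax} prove Theorems~\ref{thm:lc} and~\ref{thm:minimax}.

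\section{Preliminaries}\label{app:prelim}

\subsection{The matrix modulus}

For a linear map $S$, write $[S]=(S^*S)^{1/2}$. Araki and Yamagami \cite{AY} proved that $|[S]-[S']|^2\le2|S-S'|^2$. Let $S$ be a $W^{1,2}_{\rm loc}$ section of $\Hom(\R^m,E')$, where $E'$ is any bundle with a metric connection. The matrix $[S]$ does not depend on a choice of frame for $E'$. Applying the inequality along curves, in a parallel frame, gives
\begin{equation}\label{eq:kato}
|d[S]|^2\le2|\nabla S|^2\quad\text{almost everywhere.}
\end{equation}

\subsection{Regular approximations}

A bundle over a convex set is trivial, so there we write $\nabla=d+A$. Call a pair $(\mu,A)$ on $\R^d$ \emph{regular} if $A\in C_c^\infty$, $V$ is smooth with bounded derivatives of every order $\ge2$, and $\Hess V\ge\varepsilon$ for some $\varepsilon>0$.

\begin{lemma}\label{lem:approx}
Under Assumption~\ref{as:lc}, there are regular pairs $(\mu_j,A_j)$ with the following properties. On each compact subset of $M$, $A_j=A$ for large $j$, and $V_j\to V$ uniformly (in $C^2$ if $V\in C^2$). Moreover $\limsup\|\Omega_j\|_{L^2(\mu_j)}\le\|\Omega\|$ and $C_P(\mu_j)\le C\,C_P(\mu)$.
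\end{lemma}

\begin{proof}
Exhaust $M$ by convex open sets $U_j\Subset M$. Choose $A_j\in C_c^\infty$ equal to $A$ near $\overline U_j$, and let $\mu'_j$ be $\mu$ conditioned on $U_j$. Convolve $\mu_j'$ with $N(0,\varepsilon I)$, multiply by $e^{-\varepsilon|x|^2/2}$, and normalize. By Pr\'ekopa's theorem the new potential has Hessian at least $\varepsilon$. Up to a quadratic and a scaling, it is minus the logarithmic Laplace transform of a compactly supported measure. So its derivatives of order $\ge2$ are bounded.

As $\varepsilon\to0$, these measures converge to $\mu_j'$ in total variation. Their densities converge locally uniformly in $U_j$, with two derivatives if $V\in C^2$. Since $\Omega_j$ is bounded, its squared norm tends to $\int|\Omega|^2d\mu_j'\le\|\Omega\|^2/\mu(U_j)$. Now take $\varepsilon=\varepsilon_j$ small enough. The last claim, after discarding finitely many $j$, follows from Milman's stability theorem \cite[Theorems 1.5 and 5.5]{Mi}: log-concave probability measures at total variation distance at most $1/2$ have Poincar\'e constants within a universal factor of each other.
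\end{proof}

\subsection{The stochastic flow}\label{app:flow}

Here $M\subset\R^N$ is closed, or $M=\R^d=\R^N$ and the pair is regular. Let $\xi_1,\dots,\xi_N$ be the tangential projections of an orthonormal basis of $\R^N$, and let $\xi_0=-\nabla V$. The equation
\begin{equation}\label{eq:sde}
dX=\sqrt2\sum_{a\ge1}\xi_a(X)\circ dW^a+\xi_0(X)\,dt
\end{equation}
defines the diffusion of Section~\ref{sec:method}, which preserves $\mu$.

Let $\hat\xi_a$ be the horizontal lifts to the orthonormal frame bundle of $E$. Let $\Psi_t$ be the inverse of the stochastic flow obtained from \eqref{eq:sde} by replacing each $\xi_a$, $a\ge0$, with $-\hat\xi_a$. It is a smooth bundle automorphism, and covers a diffeomorphism $\psi_t$ of $M$ isotopic to the identity. We use two standard facts about inverse flows \cite[Chapter 4]{Ku}.
\begin{enumerate}
\item[(F1)] $\psi_{t+h}=\psi_t\circ\psi_{t,t+h}$, where $\psi_{t,t+h}$ is independent of the noise up to time $t$ and has the law of the time-$h$ flow map of \eqref{eq:sde}.
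\item[(F2)] If $\theta$ is a smooth form on the frame bundle and $\mathcal L$ is the Lie derivative, then $\theta_t=\Psi_t^*\theta$ solves
\[
d\theta_t=\sqrt2\sum_{a\ge1}\mathcal L_{\hat\xi_a}\theta_t\circ dW^a+\mathcal L_{\hat\xi_0}\theta_t\,dt .
\]
\end{enumerate}
In both settings the lifted fields have bounded derivatives of every positive order. Hence the spatial derivatives of $\Psi_t$ have moments of all orders, bounded uniformly in space and locally uniformly in time. In the Euclidean case $\nabla V$ grows at most linearly and $\mu$ has Gaussian tails. These bounds justify the expectations and integrations by parts in Appendix~\ref{app:sharp}.

\section{Proof of the sharp inequality}\label{app:sharp}

Until Step 5 we work in the setting of Appendix~\ref{app:flow}. Then $\K$ is bounded and $\K\ge K$ for some $K>0$. Put $\Q(Z)=\int\K(Z,Z)\,d\mu$.

\paragraph{Step 1: Three pointwise identities.}
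For a bundle-valued one-form $Z$, define
\[
(D_aZ)(v)=(\nabla_{\xi_a}Z)(v)+Z(\nabla_v\xi_a),\qquad f_a=\Omega(\xi_a,\cdot),\qquad \square Z=\Delta Z+Z\circ\Ric_V .
\]
Let $J=\nabla^*\Omega$, that is, $J(v)=-\sum_i(\nabla_{e_i}\Omega)(e_i,v)+\Omega(\nabla V,v)$. We claim that
\begin{gather}
\sum_{a\ge1}D_a^2+D_0=-\square,\qquad \sum_{a\ge1}D_af_a+f_0=-J,\label{eq:id1}\\
\sum_{a\ge1}|D_aZ-f_a|^2=|\nabla Z-\Omega|^2+(\Ric_V-\K)(Z,Z).\label{eq:id2}
\end{gather}

The sums do not depend on the basis of $\R^N$. At a given point, take the first $d$ basis vectors tangent and the others normal. At that point, $\xi_a=e_a$ and $\nabla\xi_a=0$ for $1\le a\le d$. For $a>d$, $\xi_a=0$ and $\nabla\xi_a$ is a symmetric shape operator, with $\sum_{a>d}|\nabla_v\xi_a|^2=\sum_i|\II(v,e_i)|^2$. This proves \eqref{eq:id2} and the second identity in \eqref{eq:id1}. It also shows that $\sum_{a\ge1}\xi_a\otimes\nabla\xi_a$ and $\sum_{a\ge1}\nabla_{\xi_a}\xi_a$ vanish identically. Finally, with $R$ the Riemann tensor,
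\[
(D_a^2Z)(v)=(\nabla_{\xi_a}\nabla_{\xi_a}Z)(v)+2(\nabla_{\xi_a}Z)(\nabla_v\xi_a)+Z\big(\nabla_v\nabla_{\xi_a}\xi_a+R(\xi_a,v)\xi_a\big).
\]
Summing over $a\ge1$ gives $\tr\nabla^2Z-Z\circ\Ric$. Adding $D_0Z$ gives $-\square Z$.

\paragraph{Step 2: The energy identity.}
Let $\omega$ be the connection form on the frame bundle, and put $Z_t=\omega-\Psi_t^*\omega$. As a difference of two connections, $Z_t$ is an $\mathrm{End}(E)$-valued one-form on $M$. By Cartan's formula, $\mathcal L_{\hat\xi_a}\omega$ corresponds to $f_a$, and $\mathcal L_{\hat\xi_a}$ acts on bundle-valued one-forms as $D_a$. So (F2) and \eqref{eq:id1} give, in It\^o form,
\begin{equation}\label{eq:spde}
dZ_t=\sqrt2\sum_{a\ge1}(D_aZ_t-f_a)\,dW^a+(J-\square Z_t)\,dt,\qquad Z_0=0 .
\end{equation}
Apply It\^o's formula, \eqref{eq:id2}, and the identity $\ip{\nabla Z}{\Omega}=\ip ZJ$ in $L^2(\mu)$. The terms $\|\nabla Z_t\|^2$ cancel, and we obtain
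\begin{equation}\label{eq:energy}
\frac12\frac{d}{dt}\E\|Z_t\|^2=-\E\,\Q(Z_t)+\|\Omega\|^2-\ip{\E Z_t}{J}.
\end{equation}
Taking expectations in \eqref{eq:spde} gives $\E Z_t=\int_0^te^{-r\square}J\,dr$. Since $\square$ is self-adjoint,
\[
\ip{\E Z_t}{J}=\int_0^t\|e^{-r\square/2}J\|^2\,dr\ge0 .
\]
Integrating \eqref{eq:energy} now yields $\int_0^t\E\,\Q(Z_r)\,dr\le t\|\Omega\|^2$. Therefore
\begin{equation}\label{eq:liminf}
\liminf_{t\to\infty}\E\,\Q(Z_t)\le\|\Omega\|^2 .
\end{equation}

The same computation, with the terms $f_a$ omitted, applies to $\Psi_t^*\beta$ for a smooth compactly supported one-form $\beta$ with values in $\Hom(\R^k,E)$. It gives
\begin{equation}\label{eq:decay}
\E\|\Psi_t^*\beta\|^2\le e^{-2Kt}\|\beta\|^2 .
\end{equation}
By approximation and Fatou's lemma, \eqref{eq:decay} holds for all $\beta\in L^2$.

\paragraph{Step 3: Some alignment has finite energy.}
For a regular pair, take the given trivialization. Suppose that $M$ is closed. A tangent vector $v_t$ carried by the flow \eqref{eq:sde} solves the covariant It\^o equation
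\[
Dv_t=\sqrt2\sum_{a\ge1}\nabla_{v_t}\xi_a\,dW^a-\Ric_V(v_t)\,dt .
\]
Hence $\frac d{dt}\E|v_t|^2=-2\E\,\K(v_t,v_t)\le-2K\E|v_t|^2$. Every smooth map from $S^1$ or $S^2$ to $M$ is thus homotopic to maps of arbitrarily small Dirichlet energy, and so is null-homotopic (see \cite{SU} for $S^2$). Therefore $\pi_1(M)=\pi_2(M)=0$, as in \cite{ER}. In particular $d\ge3$.

Triangulate $M$. The inclusion of the $2$-skeleton is null-homotopic, so $E$ has a Lipschitz orthonormal frame over it. Extend this frame over the higher skeleta one at a time. On each simplex, fix a smooth orthonormal trivialization and extend the boundary values to be constant on rays from the barycenter. In dimension at least three, this extension takes $W^{1,2}$ boundary values to a $W^{1,2}$ map. Traces agree on common faces, so the result is an alignment of finite energy.

\paragraph{Step 4: Conclusion.}
Let $u_0$ be the alignment from Step 3, and put $u_t=\Psi_t^*u_0$. This is again an alignment. Since $\Psi_t^*\nabla=\nabla-Z_t$,
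\[
\nabla u_t=Z_tu_t+\Psi_t^*(\nabla u_0).
\]
We have $\Q(Z_tu_t)=\Q(Z_t)$. So \eqref{eq:liminf} and \eqref{eq:decay} give $\liminf_{t\to\infty}\E\,\Q(\nabla u_t)\le\|\Omega\|^2$. Choose times and realizations to get alignments $u^{(j)}$ with $\limsup\Q(\nabla u^{(j)})\le\|\Omega\|^2$. By Rellich's theorem, a subsequence converges weakly in $W^{1,2}_{\rm loc}$ and almost everywhere. The limit is an alignment, and it satisfies \eqref{eq:main} by lower semicontinuity.

\paragraph{Step 5: General convex domains.}
Apply Step 4 to the pairs of Lemma~\ref{lem:approx}. On compact subsets of $M$, the weights $e^{-V_j}\Hess V_j$ converge uniformly to the positive definite weight $e^{-V}\Hess V$. The same compactness argument gives a limit alignment satisfying \eqref{eq:main} with the left integral restricted to any compact set. Exhausting $M$ completes the proof. \qed

\section{Optimality of the constant}\label{app:opt}

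\paragraph{Spheres.}
On $S^d$, $d\ge3$, let $E=TS^d\oplus\R$, with the Levi-Civita connection on the first summand and the trivial connection on the second. Then $k=d+1$ and $|\Omega|^2=2d(d-1)$. We show that every alignment satisfies
\begin{equation}\label{eq:lowsphere}
\|\nabla u\|^2\ge d+(d-2)(1-d^{-1/2})^2=(2-o(1))\,d .
\end{equation}
Since $\K=d-2$, this proves optimality. A frame of $TS^d$ gives a frame of $E$ with the same energy, so $TS^d$ is also asymptotically extremal.

The Hodge eigenvalues on one-forms of $S^d$ are $l(l+d-1)$ and $(l+1)(l+d-2)$ for $l\ge1$ \cite{IT}. Subtracting $\Ric=d-1$, we see that $\Delta$ on $E$ has the eigenvalue $0$ once and the eigenvalue $1$ with multiplicity $d+1$. All other eigenvalues are at least $d-1$. An orthonormal basis of the two lowest eigenspaces is given by the columns of
\[
F(x):\R^{d+1}\oplus\R\to E_x,\qquad F(x)(w,t)=\big(\gamma\,(w-\ip wx x),\,t\big),\qquad\gamma=\sqrt{1+1/d}.
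\]
The projection of $u$ onto these eigenspaces is $FG$, where $G=\int F^*u\,d\mu:\R^{d+1}\to\R^{d+2}$ is a contraction. Choose a unit vector $e=(e',e'')$ orthogonal to the range of $G$.

For each $x$ there is a unit vector $v$ with $|F(x)Gv|\le\gamma|\ip x{e'}|$. This is clear if $G$ has a kernel. Otherwise the range of $G$ is $e^\perp$. That hyperplane contains a unit vector at distance $|\ip x{e'}|$ from the line $\ker F(x)=\R(x,0)$, and we take $Gv$ parallel to it.

Since $|u(x)v|=1$, we get $|u-FG|\ge1-\gamma|\ip x{e'}|$ pointwise. Hence $\|u-FG\|\ge1-d^{-1/2}$. Also $\|u\|^2=d+1$, and by Bessel's inequality the component of $u$ in $\ker\Delta$ has squared norm at most $1$. Expanding in eigensections gives $\|\nabla u\|^2\ge d+(d-2)\|u-FG\|^2$, which proves \eqref{eq:lowsphere}.

\paragraph{Gaussian measures.}
The bundle $E$ above is trivial, with connection form $A_0=x\,dx^{\top}-dx\,x^{\top}$. On $\R^{d+1}$, let $A=\chi(|x|)\,\pi^*A_0$. Here $\pi(x)=x/|x|$, and $\chi$ is a fixed smooth function that vanishes near $0$ and equals $1$ on $[1,\infty)$. In the unit ball, $|\Omega|$ is bounded by a polynomial in $d$, while the Gaussian mass of the ball decays faster than exponentially. Therefore
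\[
\|\Omega\|^2=2d(d-1)\,\E|x|^{-4}+o(1)=2+o(1).
\]
Applying \eqref{eq:lowsphere} on almost every sphere of radius at least $1$ gives, for every alignment,
\[
\|\nabla u\|^2\ge(2-o(1))\,d\;\E\big[|x|^{-2};\,|x|\ge1\big]=2-o(1).
\]
Since $\K=1$, this completes the proof of Theorem~\ref{thm:sharp}. \qed

\section{Proof of the dimension-free bound on the floor}\label{app:lc}

In the three lemmas below, either $\mu$ belongs to a regular pair and $\Lambda=C_P$, or Assumption~\ref{as:had} holds and $\Lambda=1/K$. In both cases $C_P\le\Lambda$, by \cite{BE} in the second. The connection is arbitrary, with $\|\Omega\|<\infty$. For a bundle-valued one-form $\alpha$, put
\[
q(\alpha)=\|\nabla\alpha\|^2+\int\Ric_V(\alpha,\alpha)\,d\mu .
\]

\begin{lemma}[Coercivity]\label{lem:coer}
Let $\alpha$ be a compactly supported Lipschitz one-form with values in any bundle $E'$ with a metric connection. Then $\|\alpha\|^2\le4\Lambda\,q(\alpha)$.
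\end{lemma}

\begin{proof}
This is immediate under Assumption~\ref{as:had}. In the Euclidean case, first let $\alpha$ be a scalar one-form, with mean $a\in\R^d$. Let $\ell$ be the affine function with mean zero and $d\ell=a$. Then $\|\ell\|^2\le\Lambda|a|^2$. Since $\Delta$ has a spectral gap and $C_c^\infty$ is a core, there are $\varphi_j\in C_c^\infty$ with $\Delta\varphi_j\to\ell$ in $L^2$. The commutation $d\Delta=\square d$ gives $q(\alpha,d\varphi_j)=\ip{\nabla^*\alpha}{\Delta\varphi_j}$ and $q(d\varphi_j)=\|\Delta\varphi_j\|^2$. Hence
\[
|a|^2=\ip{\nabla^*\alpha}{\ell}=\lim_j q(\alpha,d\varphi_j)\le q(\alpha)^{1/2}\Lambda^{1/2}|a| .
\]
Together with the Poincar\'e inequality for the components of $\alpha$, this gives $\|\alpha\|^2\le2\Lambda\,q(\alpha)$.

In general, view $\alpha(x)$ as a map $\R^d\to E'_x$, and apply the scalar bound to each row of the $d\times d$ matrix $[\alpha]$. Summing and using \eqref{eq:kato},
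\[
\|\alpha\|^2\le2\Lambda\Big(\|d[\alpha]\|^2+\int\tr(\Hess V\,\alpha^*\alpha)\,d\mu\Big)\le4\Lambda\,q(\alpha).\qedhere
\]
\end{proof}

\begin{lemma}[Bochner estimate with square-integrable curvature]\label{lem:boch}
Let $S$ be a section of $\Hom(\R^k,E)$ in the domain of $\Delta$, with $\|S(x)\|_{\op}\le1$ almost everywhere. Then
\[
\|\nabla S\|^2\le12\Lambda\|\Delta S\|^2+24\Lambda\|\Omega\|^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Reduction to $S\in C_c^\infty$.} Let $r$ be the distance to a fixed point, and let $\chi_R=\chi(r/R)$ be a standard cutoff. On $\{r\ge1\}$, Laplacian comparison bounds $|\Delta r|$ by a constant plus $|\nabla V|$, which lies in $L^2$. So $\|\Delta\chi_R\|\to0$. As $S$ is bounded, $\chi_RS\to S$ in the graph norm of $\Delta$. By elliptic regularity $\chi_RS\in W^{2,2}$. Mollify it in local orthonormal frames and patch with a partition of unity. These operations preserve the bound on the operator norm.

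\emph{Step 2: The Bochner identity.} Write $S_i=\nabla_{e_i}S$ and $S_{ij}=\nabla^2_{e_i,e_j}S$. Integrating by parts and commuting derivatives gives
\[
\|\Delta S\|^2=\int\Big(\sum_{i,j}\ip{S_{ij}}{S_{ji}}+\Ric_V(\nabla S,\nabla S)-\sum_{i,j}\ip{S_i}{\Omega_{ij}S_j}\Big)d\mu .
\]
Since $S_{ij}-S_{ji}=\Omega_{ij}S$, this becomes
\begin{equation}\label{eq:boch}
q(\nabla S)=\|\Delta S\|^2+\tfrac12\|\Omega S\|^2+\int\sum_{i,j}\ip{S_iS_j^*}{\Omega_{ij}}\,d\mu .
\end{equation}

\emph{Step 3: Interpolation.} Put $\Gamma=\sum_iS_i^*S_i$, $\Gamma'=\sum_iS_iS_i^*$, and $m=\max\{\|\Gamma\|,\|\Gamma'\|\}$. Pointwise,
\begin{equation}\label{eq:gamma}
\sum_{i,j}|S_iS_j^*|^2=|\Gamma|^2,\qquad\sum_{i,j}|S_jS^*S_i|^2=\tr(S\Gamma S^*\Gamma')\le|\Gamma|\,|\Gamma'| .
\end{equation}
Integrating by parts in $\|\Gamma\|^2=\int\sum_i\ip{S_i}{S_i\Gamma}\,d\mu$ gives
\[
\|\Gamma\|^2=\int\Big(\ip{\Delta S}{S\Gamma}-\sum_{i,j}\ip{S_{ij}}{S_jS^*S_i+S_jS_i^*S}\Big)d\mu
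\le m\big(\|\Delta S\|+2\|\nabla^2S\|\big),
\]
where we used \eqref{eq:gamma} and $\|S\|_{\op}\le1$. Replacing $S$ by $S^*$ gives the same bound for $\|\Gamma'\|^2$. Since $\Ric_V\ge0$, we conclude that $m\le\|\Delta S\|+2q(\nabla S)^{1/2}$.

\emph{Step 4: Conclusion.} By \eqref{eq:gamma}, the last term of \eqref{eq:boch} is at most $m\|\Omega\|$. With $q=q(\nabla S)$,
\[
q\le\|\Delta S\|^2+\tfrac12\|\Omega\|^2+\|\Omega\|\big(\|\Delta S\|+2\sqrt q\big)\le\tfrac32\|\Delta S\|^2+3\|\Omega\|^2+\tfrac12q .
\]
So $q\le3\|\Delta S\|^2+6\|\Omega\|^2$. Now apply Lemma~\ref{lem:coer} to $\alpha=\nabla S$.
\end{proof}

\begin{lemma}[A gap in the values of the floor]\label{lem:gap}
Let $\tau\ge120\Lambda$. If $b_\tau<1/2$, then $b_\tau\le16\sqrt{\tau\Lambda}\,\|\Omega\|$.
\end{lemma}

\begin{proof}
Take an alignment $u$ with $b:=b_\tau(u)\le1/2$, and let $S=R_\tau u$. Then $\tau\Delta S=u-S$ and $\|u-S\|\le b$. By Lemma~\ref{lem:boch},
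\begin{equation}\label{eq:gradS}
\|\nabla S\|^2\le12\Lambda b^2/\tau^2+24\Lambda\|\Omega\|^2 .
\end{equation}
For each unit vector $v$ we have $\|Sv\|\ge1-b\ge1/2$. Thus $G=\int S^*S\,d\mu\ge\frac14I$. The section $S'=SG^{-1/2}$ satisfies $\int[S']^2d\mu=I$ and $\|\nabla S'\|\le2\|\nabla S\|$.

Take a measurable polar decomposition $S'=u'[S']$, with $u'$ an alignment. Let $H=\int[S']\,d\mu$. Then $H\ge0$ and $H^2\le\int[S']^2d\mu=I$, so $H^2\le H$. The Poincar\'e inequality and \eqref{eq:kato} give
\[
\|S'-u'\|^2=2\tr(I-H)\le2\tr(I-H^2)=2\|[S']-H\|^2\le4\Lambda\|\nabla S'\|^2 .
\]
Use the pair $(u',S')$ in the definition of $b_\tau$, and then \eqref{eq:gradS}:
\[
b_\tau^2\le4(\tau+4\Lambda)\|\nabla S\|^2\le5\tau\|\nabla S\|^2\le\tfrac12b^2+120\,\tau\Lambda\|\Omega\|^2 .
\]
Letting $b\downarrow b_\tau$ gives $b_\tau^2\le240\,\tau\Lambda\|\Omega\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lc}]
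Write $b_\tau[A]$ for the floor of the connection $d+A$. The minimizers $S$ have operator norm at most $1$, so
\begin{equation}\label{eq:lip}
|b_\tau[A]-b_\tau[A']|\le\sqrt\tau\,\|A-A'\|,\qquad b_\tau[0]=0 .
\end{equation}

\emph{Step 1: Regular pairs.} Let $A_t=\psi_t^*A$, whose curvature is $\psi_t^*\Omega$. The noise in \eqref{eq:sde} is additive and $\Hess V\ge\varepsilon$. By (F1), the map $\psi_{t,t+h}$ is therefore $e^{-\varepsilon h}$-Lipschitz, and
\[
|\psi_{t+h}^*\Omega|^2\le|\psi_t^*\Omega|^2\circ\psi_{t,t+h}.
\]
This map is independent of the past and preserves $\mu$ on average. Hence $\|\psi_t^*\Omega\|^2$ is a continuous nonnegative supermartingale. By the maximal inequality, with probability at least $3/4$,
\[
\|\psi_t^*\Omega\|\le2\|\Omega\|\quad\text{for all }t\ge0 .
\]
Fix such a realization. The path $t\mapsto A_t$ is continuous in $L^2$ by dominated convergence, and $\|A_t\|\le e^{-\varepsilon t}\sup|A|$.

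Let $\tau\ge120\Lambda$ and $\theta=32\sqrt{\tau\Lambda}\,\|\Omega\|$. By \eqref{eq:lip}, the function $t\mapsto b_\tau[A_t]$ is continuous and tends to $0$. If $\theta<1/2$, Lemma~\ref{lem:gap} shows that it avoids the interval $(\theta,1/2)$, so $b_\tau[A]\le\theta$. Thus $\min\{1,b_\tau\}\le2\theta$ in every case. Since $b_\tau$ increases with $\tau$, we obtain for all $\tau>0$
\begin{equation}\label{eq:reg}
\min\{1,b_\tau\}\le64\sqrt{\Lambda(\tau+120\Lambda)}\,\|\Omega\| .
\end{equation}

\emph{Step 2: General log-concave measures.} Apply \eqref{eq:reg} to the pairs of Lemma~\ref{lem:approx}. The right sides have upper limit at most $\theta'=C\sqrt{C_P(\tau+C_P)}\,\|\Omega\|$, and we may assume $\theta'<1$. We get matrix fields $S_j$ with $\|S_j\|_{\op}\le1$ and
\[
\limsup_j\int\big(\dist(S_j,O(k))^2+\tau|dS_j+A_jS_j|^2\big)\,d\mu_j\le\theta'^2 .
\]
A subsequence converges weakly in $W^{1,2}_{\rm loc}(M)$ and almost everywhere. By lower semicontinuity, the limit $S$ satisfies the same bound for $(\mu,A)$. Taking $u(x)$ to be a nearest point of $O(k)$ to $S(x)$ proves (i).

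\emph{Step 3: The Hadamard case.} We may assume $\zeta=\sup|\Omega|<\infty$. Fix $x_0$, and trivialize $E$ by radial parallel transport. For $0\le t\le1$, the map $g_t(x)=\exp_{x_0}(t\log_{x_0}x)$ is $t$-Lipschitz. In this trivialization
\[
A_x(v)=\int_0^1\Omega\big(\partial_tg_t(x),dg_t(v)\big)\,dt ,
\]
so $|A|\le\zeta r$ with $r=\dist(\cdot,x_0)$. The Poincar\'e inequality implies $r\in L^2(\mu)$. Thus $g_t^*A$ is an $L^2$-continuous path from $0$ to $A$, and its curvature has norm at most $\zeta$ everywhere. The continuity argument of Step 1 proves (ii).
\end{proof}

\section{Proof of the minimax bounds}\label{app:minimax}

The upper bound in Theorem~\ref{thm:minimax}(i) follows from Proposition~\ref{prop:bv} and Corollary~\ref{cor:kls}.

For the lower bounds, rescale so that $\sigma=\tau=1$, which replaces $\zeta$ by $\sigma^2\zeta$. Let $\mu=N(0,I)$, so that $X_t$ is the Ornstein--Uhlenbeck process. Identify $\R^2$ with $\mathbb C$, and consider connections $\nabla=d+i\eta\alpha$ with $\alpha$ a real one-form. Then
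\[
P_T=e^{i\eta\cA},\qquad\cA=\int_0^T\alpha\circ dX .
\]
Fix an alignment $u$, and put $\rho=\mathcal R_n(u)/B$.

\paragraph{Step 1: The sampling term.}
Let $\eta=0$. Split $\R^d$ into $2n$ cells of equal $\nu_p$-measure, and let $s=\pm B$ on each cell, with independent uniform signs. At least $n$ cells contain no sample. Given the sample locations and the observed signs, the variance of $m_s(p)$ is at least $n(B/2n)^2$. Hence $\rho\ge1/(2\sqrt n)$.

\paragraph{Step 2: Indistinguishable sections.}
Let $z(x)=u(x)e_1$, a complex number of modulus one. Let $\epsilon:\R^d\to\{\pm1\}$ have $\nu_p$-mean zero. Under both sections $s=\pm B\epsilon z$, the $Y_i$ are uniform on $\{\pm Be_1\}$, while the two targets are opposite. So the root minimax risk at $p$ is at least
\begin{equation}\label{eq:two}
B\,\big|\E_p[\epsilon(X_T)\,e^{i\eta\cA}z(X_T)]\big| .
\end{equation}
Put $w_p(x)=\E_p[e^{i\eta\cA}\mid X_T=x]\,z(x)$. Choose $\epsilon$ by splitting at a median of $\operatorname{Re}w_p$. Ties can be broken because $\nu_p$ has no atoms. Then \eqref{eq:two} is at least $B$ times the mean absolute deviation of $\operatorname{Re}w_p$ from its median. The same holds for $\operatorname{Im}w_p$.

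Let $p\sim\mu$, and let $X,X'$ be conditionally independent with law $\nu_p$. It follows that $\E|w_p(X)-w_p(X')|\le4\rho$, and so
\begin{equation}\label{eq:osc}
\E|z(X)-z(X')|\le4\rho+2\eta\,\E|\cA| .
\end{equation}

\paragraph{Step 3: The floor for every alignment.}
Take $\alpha=x_1dx_2-x_2dx_1$, so that $|\Omega|=4\eta$. The drift in $\cA$ cancels, and It\^o's isometry gives $\E\cA^2=4$. The scalar resolvent has norm $1/2$ on centered functions, so $\E|z(X)-z(X')|^2\ge\frac32\Var z$. Since $|z(X)-z(X')|\le2$, inequality \eqref{eq:osc} gives
\[
1-|\E z|^2=\Var z\le6(\rho+\eta).
\]

Now use \eqref{eq:two} with $\epsilon=\sgn(p\wedge X_T)$, where $p\wedge x=p_1x_2-p_2x_1$. By reflection symmetry and reversibility, $\epsilon$ has mean zero given $p$, and also given $X_T$. Given $p$, $T$ and $X_T=x$, the coordinates of the path are independent bridges, with mean
\[
y(t)=\frac{p\sinh(T-t)+x\sinh t}{\sinh T}.
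\]
The conditional mean of $\cA$ is therefore $\int_0^Ty\wedge\dot y\,dt=(p\wedge x)\,T/\sinh T$. Hence $c_0=\E[\epsilon\cA]$ is positive, and it does not depend on $d$. Using $\E[\epsilon z(X_T)]=0$ and $|e^{it}-1-it|\le t^2/2$, we get
\[
\rho\ge\big|\E[\epsilon\,(e^{i\eta\cA}-1)\,z(X_T)]\big|\ge\eta\big(c_0|\E z|-2\sqrt{\Var z}\big)-2\eta^2 .
\]
So there is a universal $\eta_0>0$ such that $\rho\le\eta\le\eta_0$ implies $\rho\ge c_0\eta/2$. Thus $\rho\ge c\eta$ whenever $\eta\le\eta_0$. Take $\eta=\min\{\eta_0,\zeta/4\}$. The supremum over the class is at least the larger of this bound and the bound of Step 1, which proves (i).

\paragraph{Step 4: Geodesic alignment.}
Take $\alpha=\chi\,dx_1$ with $\chi(x)=\sqrt{1+|x|^2}-\sqrt d$. Then $|\nabla\chi|\le1$, so $|\Omega|\le2\eta$. Also $\|\chi\|\le C$. Since
\[
\cA=\sqrt2\int_0^T\chi\,dW^1+\int_0^T(\partial_1\chi-x_1\chi)\,dt ,
\]
we have $\E|\cA|\le C$. Up to a constant phase, radial transport gives
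\[
z(x)=\exp\Big(-i\eta x_1\int_0^1\chi(tx)\,dt\Big),\qquad\Big|\int_0^1\chi(tx)\,dt+\frac{\sqrt d}2\Big|\le1+\frac{\big||x|-\sqrt d\big|}2 .
\]
Thus $z$ is within $C\eta$ of $e^{i\eta\sqrt d\,x_1/2}$ in $L^1(\mu)$.

The first coordinate $U$ of $X-X'$ has a density that does not depend on $d$. Hence $\E|e^{itU}-1|\ge c\min\{1,t\}$ for all $t\ge0$. With $\eta=\min\{\zeta/2,d^{-1/2}\}$, inequality \eqref{eq:osc} gives
\[
4\rho\ge(c\sqrt d-C)\,\eta .
\]
This proves (ii) when $d$ exceeds a universal constant. In the remaining dimensions, (ii) follows from Step 3. \qed

\end{document}
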